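# The Worst-Case Generalization Gap of a Linear Classifier Given Its Unlabeled Margins

Claude

*Autonomous unpublished manuscript*

## Abstract

Unlabeled data reveal the distribution $\nu$ of the distance from a random input to the hyperplane of a linear classifier. We ask how far the true error can exceed the training error, given $\nu$. For unit weight vectors and $n$ IID examples of unit norm, the answer is governed by

$$\Gamma_n(\nu)=\inf_{\eta>0}\left\{\int\frac{\eta^2}{\eta^2+r^2}\,d\nu(r)+\frac1{\eta^2n}\right\}.$$

We prove:

1. An upper bound on the gap of order $\Gamma_n(\nu)$, plus the usual confidence term. It holds in every dimension and has no logarithmic factors.
2. A matching lower bound, up to an absolute constant, for every $\nu$ on $(0,1/4]$, in the worst case over dimensions and data distributions.
3. A polynomial improvement over earlier bounds. For uniform $\nu$ and errors occurring at a fixed rate independently of the distance, our slack has order $n^{-1/3}$. The semi-supervised PAC-Bayesian bound of Kääriäinen and Langford and the margin bound of Larsen and Schalburg have slack $\Omega(n^{-1/4})$, however they are tuned.

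## 1. Introduction

Suppose a linear classifier makes 10% errors on its training set, and we know how many inputs fall close to its hyperplane. How much worse than 10% can it really be? The dimension may be far larger than the sample, and we assume only that the examples are IID.

Kääriäinen and Langford (2005) answer in two steps. They bound the error of a Gaussian perturbation of the classifier with the PAC-Bayesian margin bound (Langford & Shawe-Taylor, 2002; McAllester, 2003). They then use unlabeled data to measure how often the perturbation changes the prediction. They note that their choice of the size of the perturbation need not be the best one. Unlabeled margins have also been used for voting classifiers (Amini et al., 2008).

Supervised margin bounds have been studied much more (Bartlett & Mendelson, 2002; Koltchinskii & Panchenko, 2002). The upper bound of Larsen and Schalburg (2025) matches the lower bound of Grønlund et al. (2020), so the optimal dependence on a single margin threshold is known. This leaves open what a whole distribution of margins is worth.

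In this paper we do the following:

1. We show that neither retuning the perturbation nor optimizing the threshold gives the right rate.
2. We prove a bound in which each input is charged according to its inverse squared distance from the hyperplane.
3. We construct problems that attain this bound for every distribution of distances on $(0,1/4]$.

Throughout, $D$ is a distribution on $X\times\{-1,+1\}$, where $X$ is the unit sphere of $\mathbb R^d$, and $S\sim D^n$. For $w\in X$, the *margin* of an example is $s=y\,w\cdot x$. We write $P$ and $P_n$ for averages of a function of $s$ under $D$ and over $S$. A zero margin counts as an error, so the true and training errors are

$$e(w)=P\,I(s\le0),\qquad \hat e(w)=P_nI(s\le0).$$

The *unlabeled margin distribution* $\nu_w$ is the law of $|w\cdot x|$. The *slack* of a bound is its value minus $\hat e(w)$. We put $K_\varepsilon=1+\ln(1/\varepsilon)$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. Suprema are assumed measurable.

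We first evaluate the existing bounds, then prove the upper and lower bounds, and finally compare the rates.

## 2. Existing Margin Bounds

A weight vector drawn from $N(\mu w,I)$ errs on an example of margin $s$ with probability $\Phi(-\mu s)$, where $\Phi$ is the standard normal distribution function. It disagrees with $w$ with probability

$$\mathrm{dis}(\mu)=\int\Phi(-\mu r)\,d\nu_w(r).$$

Give Theorem 5 of Kääriäinen and Langford (2005) unlimited unlabeled data and drop its positive logarithmic term. Its value is then

$$\max\Big\{b:\ \mathrm{kl}\big(P_n\Phi(-\mu s)\,\|\,b\big)\le\frac{\mu^2}{2n}\Big\}+\mathrm{dis}(\mu),\tag{1}$$

where kl is the Bernoulli relative entropy. With $\hat e_\gamma=P_nI(s\le\gamma)$ and $n^{-1/2}\le\gamma\le1$, the bound of Larsen and Schalburg (2025) at confidence $1-\delta$ is

$$\hat e_\gamma+C\left(\sqrt{\hat e_\gamma\Big(\frac{K_{\hat e_\gamma}}{\gamma^2n}+\frac{K_\delta}{n}\Big)}+\frac{1+\ln(\gamma^2n)}{\gamma^2n}+\frac{K_\delta}{n}\right).\tag{2}$$

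**Definition 1** *A classifier $w$ has* profile $(\nu,\varepsilon)$ *if $\nu_w=\nu$, $e(w)=\varepsilon$, and the event of an error is independent of $|w\cdot x|$. For $\alpha>0$, the* power law $\nu^{(\alpha)}$ *has distribution function $(4r)^\alpha$ on $(0,1/4]$.*

**Proposition 1** *(Slack of the Existing Bounds) Fix $\alpha>0$, $\varepsilon\in(0,1/2]$, and $w$ with profile $(\nu^{(\alpha)},\varepsilon)$. With probability tending to one, (1) for every $\mu$ and (2) for every $\gamma$ have slack $\Omega(n^{-\alpha/(2\alpha+2)})$. The implied constant depends only on $\alpha$ and $\varepsilon$.*

**Proof.** Let $\kappa=O_P(n^{-1/2})$ be the Kolmogorov distance between the true and empirical laws of $s$. We may assume $\kappa\le\varepsilon/2$. Note that $\hat e(w)\le\varepsilon+\kappa$. Since $\Phi(-\mu s)$ is monotone with values in $[0,1]$,

$$\hat b:=P_n\Phi(-\mu s)\ge\varepsilon+(1-2\varepsilon)\,\mathrm{dis}(\mu)-\kappa\ge\varepsilon-\kappa .$$

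Let $b$ be the maximum in (1). If $b<3/4$, then $b(1-b)\ge\varepsilon/8$. The inequality $\mathrm{kl}(\hat b\|b)\le(b-\hat b)^2/(b(1-b))$ then gives $b-\hat b\ge\frac\mu4\sqrt{\varepsilon/n}$. Also $\mathrm{dis}(\mu)\ge\Phi(-1)\,\nu_w((0,1/\mu])$. With $\gamma=1/\mu$, the slack is therefore at least

$$c\min\Big\{1,\ \nu_w((0,\gamma])+\frac1\gamma\sqrt{\frac\varepsilon n}\Big\}-2\kappa.$$

The same holds for (2), because $\hat e_\gamma\ge\varepsilon+\frac12\nu_w((0,\gamma])-\kappa$. Minimizing over $\gamma$ gives order $n^{-\alpha/(2\alpha+2)}$, which dominates $\kappa$. □

Both bounds pay a term of order $1/(\gamma\sqrt n)$ for resolving margins at scale $\gamma$. The next quantity pays the square of that term. In exchange, distant inputs receive a small positive charge.

**Definition 2** *Let $g_\eta(s)=\eta^2/(\eta^2+s^2)$. For a distribution $\nu$ on $[0,1]$ and real $t>0$, let*

$$\Gamma_t(\nu)=\inf_{\eta>0}\Big\{\int g_\eta\,d\nu+\frac1{\eta^2t}\Big\}.$$

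The function $g_\eta$ increases with $\eta$, and $g_\eta\ge\frac12\min\{1,\eta^2\}$ on $[-1,1]$. Hence

$$\min\{1/2,\ t^{-1/2}\}\le\Gamma_t(\nu)\le1.\tag{3}$$

From $1+(a+b)^2\le2(1+a^2)(1+b^2)$ we also get, for all real $s$ and $z$,

$$\frac{g_\eta(s)}{2(1+z^2)}\le g_\eta(s+\eta z)\le2(1+z^2)\,g_\eta(s).\tag{4}$$

## 3. A Margin-Weighted Rademacher Bound

The main step is to bound how well a linear classifier can fit random signs, in terms of the margins it ends up with. The usual contraction argument does not give this, because the set of points near the hyperplane depends on the signs.

Instead, we reveal the classifier's predictions at randomly chosen points. Revealing an uncertain prediction at a point far from the hyperplane moves the posterior mean of $w$. The total squared movement is at most one in expectation, and this single budget is shared by all scales of a chaining argument. The sharing is what avoids logarithmic factors.

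Revealing random coordinates to reduce conditional variances goes back to Haussler (1995); see also Montanari (2008). Chaining with information terms is due to Audibert and Bousquet (2007) and Asadi et al. (2018).

**Lemma 1** *(Margin-Weighted Rademacher Bound) Fix $z_1,\dots,z_n\in X$ and $b\in\mathbb R$. Let $\xi$ be uniform on $\{-1,+1\}^n$, and let $w=w(\xi)\in X$ be any function of $\xi$. Put $a_i=w\cdot z_i+b$ and $\sigma_i=I(a_i\le0)$. For all $\eta>0$ and $1\le K\le n$,*

$$E\sum_i\xi_i\sigma_i\le C\Big(\frac K{\eta^2}+\sum_iE\big[(\sigma_i+\exp(-K))\,g_\eta(a_i)\big]\Big).$$

**Proof.** Draw indices $i_1,i_2,\dots$ uniformly from $\{1,\dots,n\}$, independently of each other and of $\xi$. Let $T_k$ be the list of the first $k$ pairs $(i_l,\sigma_{i_l})$. Write

$$p_{ik}=\Pr(\sigma_i=1\mid T_k),\qquad p_k=(p_{ik})_{i\le n},\qquad v_{ik}=p_{ik}(1-p_{ik}).$$

Let $h$ be the binary entropy in nats, and set

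$$N=\frac nK,\qquad t_k=\frac{k+1}N,\qquad U_k=\sum_iE\Big[v_{ik}+\frac{h(p_{ik})}K\Big].$$

Each $p_{ik}$ is a martingale in $k$, so $U_k$ is nonincreasing by concavity.

*Step 1: chaining.* We show that

$$E\,\xi\cdot\sigma\le\frac CN\sum_{k\ge0:\ t_k\le2}\frac{U_k}{\sqrt{t_k}}.\tag{5}$$

The chain rule for mutual information gives

$$\mathcal I(\xi;T_k)\le\sum_{l<k}\frac1n\sum_iE\,h(p_{il})\le\frac1N\sum_{l<k}U_l.$$

If a vector $f$ is a function of $T_k$, then

$$E\,\xi\cdot f\le\sqrt{2\,\mathcal I(\xi;T_k)\,E\|f\|^2}.\tag{6}$$

To see this, recall that $E\exp(\xi\cdot f)\le\exp(\|f\|^2/2)$ for fixed $f$. The Donsker–Varadhan inequality therefore bounds $E[\xi\cdot f\mid T_k]$ by $\|f\|\sqrt{2\,\mathrm{KL}}$, where KL is the divergence of the conditional law of $\xi$ from the uniform law. Cauchy–Schwarz gives (6).

Let $k_j=2^j-1$, and let $J\ge0$ be minimal with $2^J\ge N$. Put $\beta_j=U_{k_j}\sqrt{2^j/N}$. We have

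$$E\|p_{k_{j+1}}-p_{k_j}\|^2\le E\|\sigma-p_{k_j}\|^2\le U_{k_j},\qquad \mathcal I(\xi;T_{k_{j+1}})\le\frac1N\sum_{l\le j}2^lU_{k_l}.$$

By (6),

$$E\,\xi\cdot(p_{k_{j+1}}-p_{k_j})\le\Big(2\beta_j\sum_{l\le j}2^{(l-j)/2}\beta_l\Big)^{1/2}\le\beta_j+\sum_{l\le j}2^{(l-j)/2}\beta_l.$$

At the start of the chain, $E\,\xi\cdot p_0=0$. At its end,

$$E\,\xi\cdot(\sigma-p_{k_J})\le\sum_iE|\sigma_i-p_{ik_J}|=2\sum_iE\,v_{ik_J}\le2\beta_J.$$

Summing gives $E\,\xi\cdot\sigma\le C\sum_{j\le J}\beta_j$.

Now $\beta_0=U_0/(N\sqrt{t_0})$. For $1\le j\le J$, the $2^{j-1}$ indices $k\in(k_{j-1},k_j]$ satisfy $U_k\ge U_{k_j}$ and $t_k\le2^j/N\le2$. Their terms $U_k/(N\sqrt{t_k})$ thus sum to at least $\beta_j/2$. This proves (5).

*Step 2: the variance budget.* When $0<p_{ik}<1$, define

$$r_{ik}=E\big[|a_i|\ \big|\ T_k,\sigma_i=0\big]+E\big[|a_i|\ \big|\ T_k,\sigma_i=1\big].$$

Otherwise put $r_{ik}=0$. In the first case, since $\sigma_i$ determines the sign of $a_i$,

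$$r_{ik}=z_i\cdot\big(E[w\mid T_k,\sigma_i=0]-E[w\mid T_k,\sigma_i=1]\big).$$

So these two conditional means of $w$ are at distance at least $r_{ik}$. The martingale $\bar w_k=E[w\mid T_k]$ therefore satisfies

$$E\big[\|\bar w_{k+1}-\bar w_k\|^2\ \big|\ T_k\big]\ge\frac1n\sum_iv_{ik}r_{ik}^2.$$

Its increments are orthogonal and $\|w\|=1$. Hence

$$\sum_{k\ge0}\sum_iE\,v_{ik}r_{ik}^2\le n.\tag{7}$$

*Step 3: charging the uncertainty.* Fix $i$, $k$ and a value of $T_k$ with $0<p_{ik}<1$, and drop the subscripts. Put $u=r^2\sqrt t/\eta^2$ and $q=\min\{p,1-p\}\le2v$. For every $y\ge0$,

$$h(p)\le q\ln(1/q)+q\le qy+\exp(-y).$$

Taking $y=K\max\{u,1\}$ gives

$$v+h(p)/K\le3v\max\{u,1\}+\exp(-K\max\{u,1\}).$$

If $u\ge1$, then $Ku\ge K+u-1\ge K+2\sqrt u-2$. If $u<1$, we use $v\le p$ and $\exp(2-2\sqrt u)\ge1$. In both cases,

$$v+\frac{h(p)}K\le3vu+C\,(p+\exp(-K))\,\phi_t(r),\qquad\text{where }\phi_t(r)=\exp(-2rt^{1/4}/\eta).$$

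The function $\phi_t$ is convex and decreasing. Moreover, $r$ is at least $E[|a_i|\mid T_k,\sigma_i=1]$ and at least $E[|a_i|\mid T_k]$. Two applications of Jensen's inequality give

$$(p+\exp(-K))\,\phi_t(r)\le E\big[(\sigma_i+\exp(-K))\,\phi_t(|a_i|)\ \big|\ T_k\big].$$

Values of $T_k$ with $p_{ik}\in\{0,1\}$ contribute nothing to the $i$th term of $U_k$. Therefore

$$\frac{U_k}{\sqrt{t_k}}\le\frac3{\eta^2}\sum_iE\,v_{ik}r_{ik}^2+C\sum_iE\Big[(\sigma_i+\exp(-K))\frac{\phi_{t_k}(|a_i|)}{\sqrt{t_k}}\Big].$$

Insert this into (5). By (7), the first terms contribute at most $Cn/(N\eta^2)=CK/\eta^2$. For the second terms, $\phi_t(|a|)/\sqrt t$ decreases in $t$, so

$$\frac1N\sum_{t_k\le2}\frac{\phi_{t_k}(|a|)}{\sqrt{t_k}}\le\int_0^2\frac{\phi_t(|a|)}{\sqrt t}\,dt\le\min\Big\{2\sqrt2,\ \frac{\eta^2}{a^2}\Big\}\le4g_\eta(a).\qquad\square$$

## 4. Inverse Square Margin Bounds

Lemma 1 involves margins on the sample. To pass between sample and population we use a standard multiplicative PAC-Bayesian inequality (see Catoni, 2007). We apply it only to the complexity term, so the training error keeps the coefficient one.

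**Lemma 2** *(PAC-Bayesian Transfer) Let $\psi:\mathbb R\to[0,1]$ be measurable, let $\tau>0$, and put $\bar\psi(s)=E\psi(s+\tau Z)$ with $Z$ standard normal. There are positive functions $\Lambda_1,\Lambda_2$ of $S$, each with expectation at most one, such that for all $w\in X$,*

$$P_n\bar\psi-2P\bar\psi\le\frac1{2\tau^2n}+\frac{\ln\Lambda_1}n,\qquad \tfrac12P\bar\psi-P_n\bar\psi\le\frac1{2\tau^2n}+\frac{\ln\Lambda_2}n.$$

**Proof.** A random variable $Y\in[0,1]$ satisfies $E\exp(Y-2EY)\le1$ and $E\exp(\frac12EY-Y)\le1$. Let $\Lambda_1$ and $\Lambda_2$ be the averages of $\exp(n(P_n\psi-2P\psi))$ and $\exp(n(\frac12P\psi-P_n\psi))$ over weight vectors drawn from $N(0,\tau^2I)$. Both have expectation at most one.

Now apply the Donsker–Varadhan inequality with the posterior $N(w,\tau^2I)$. Its divergence from the prior is $1/(2\tau^2)$, and it turns a margin $s$ into $s+\tau Z$. □

To capture the dependence on the error rate as well, define for $\varepsilon\in(0,1]$

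$$R(w,\varepsilon)=\inf_{\eta>0}\Big\{P\big[(I(s\le0)+\varepsilon)\,g_\eta(s)\big]+\frac{K_\varepsilon}{\eta^2n}\Big\},$$

$$W(\varepsilon,\Delta)=\{w\in X:\ e(w)\le\varepsilon,\ R(w,\varepsilon)<\Delta\}.$$

Directly from the definitions,

$$R(w,1)\le2\Gamma_n(\nu_w),\qquad R(w,\varepsilon)\ge\varepsilon\,\Gamma_{n\varepsilon/K_\varepsilon}(\nu_w).\tag{8}$$

If $w$ has profile $(\nu,\varepsilon)$, then also

$$R(w,\varepsilon)\le2\varepsilon\,\Gamma_{n\varepsilon/K_\varepsilon}(\nu).\tag{9}$$

**Lemma 3** *(Expected Gap) If $K_\varepsilon\le n$ and $W=W(\varepsilon,\Delta)$ is nonempty, then*

$$E\sup_{w\in W}\,(e(w)-\hat e(w))\le C\Delta.$$

**Proof.** Write $K=K_\varepsilon$ and fix $\eta^2=K/(n\Delta)$. Any scale that witnesses $R(w,\varepsilon)<\Delta$ must exceed $\eta$. Since $g_\eta$ increases with $\eta$, every $w\in W$ satisfies

$$P\big[(I(s\le0)+\varepsilon)\,g_\eta(s)\big]\le\Delta.\tag{10}$$

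In particular $P\,I(-\eta<s\le0)\le2\Delta$, so

$$e(w)-\hat e(w)\le2\Delta+(P-P_n)\,I(s\le-\eta).$$

By symmetrization, the expected supremum of the last term is at most $\frac2nE\sup_W\sum_i\xi_iI(s_i\le-\eta)$. Given $S$ and $\xi$, the sum takes finitely many values, so we can choose a maximizer $w(\xi)\in W$. Apply Lemma 1 with $z_i=y_ix_i$ and $b=\eta$. We have $\exp(-K)\le\varepsilon$, and $g_\eta(s+\eta)\le4g_\eta(s)$ by (4). Thus

$$E\sup_W\,(e-\hat e)\le C\Delta+C\,E\sup_WP_n\chi,\qquad\text{where }\chi(s)=(I(s\le-\eta)+\varepsilon)\,g_\eta(s).$$

We bound the last term by Lemma 2 with

$$\psi(s)=\tfrac12\big(I(s\le-\eta/2)+\varepsilon\big)g_\eta(s),\qquad\tau=\frac{\eta}{4\sqrt K}.$$

Restricting to $|Z|\le1$ and using (4) shows that $\chi\le C\bar\psi$.

In the other direction, if $s>0$ and $s+\tau Z\le-\eta/2$, then $Z\le-2\sqrt K$. By Cauchy–Schwarz,

$$E\big[(1+Z^2)\,I(Z\le-2\sqrt K)\big]\le\sqrt6\,\exp(-K)\le\sqrt6\,\varepsilon.$$

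Together with (4), this gives $\bar\psi(s)\le C(I(s\le0)+\varepsilon)g_\eta(s)$ for all $s$. So $P\bar\psi\le C\Delta$ on $W$, by (10).

Finally, $1/(2\tau^2n)=8\Delta$ and $E\ln\Lambda_1\le0$. Lemma 2 therefore gives $E\sup_WP_n\bar\psi\le C\Delta$. □

**Theorem 1** *(Inverse Square Margin Bound) For all $D$ and $\delta\in(0,1)$, with probability at least $1-\delta$ over $S\sim D^n$, every $w\in X$ and every $\varepsilon\in(0,1]$ with $\varepsilon\ge e(w)$ satisfy*

$$e(w)\le\hat e(w)+C\,R(w,\varepsilon)+C\sqrt{\frac{\varepsilon\ln(1/\delta)}n}.$$

**Proof.** We use the following form of Talagrand's inequality (Bousquet, 2002). Let $G$ be the supremum of $(P-P_n)f$ over a class of $\{0,1\}$-valued functions with $Pf\le\varepsilon$. Then, with probability at least $1-\exp(-x)$,

$$G\le2EG+\sqrt{2\varepsilon x/n}+4x/(3n).$$

Let $\varepsilon_l=2^{-l}$, $K_l=K_{\varepsilon_l}$ and $\Delta_{lj}=2^j\sqrt{\varepsilon_lK_l/n}$. Consider all integers $l,j\ge0$ with $K_l\le n\varepsilon_l$. Apply the inequality to each nonempty $W(\varepsilon_l,\Delta_{lj})$ with $x=\ln(1/\delta)+l+j+2$. The failure probabilities sum to less than $\delta$.

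We have $l+j+2\le C2^jK_l$ and $K_l/n\le\Delta_{l0}$. So, outside the failure event, Lemma 3 gives on each of these classes

$$e(w)-\hat e(w)\le C\Delta_{lj}+C\sqrt{\frac{\varepsilon_l\ln(1/\delta)}n}+C\,\frac{\ln(1/\delta)}n.\tag{11}$$

Now take $w$ and $\varepsilon\ge e(w)$. If $\ln(1/\delta)>n\varepsilon$, the claim follows from $e(w)\le\varepsilon$, so assume otherwise. Choose $l$ with $\varepsilon\le\varepsilon_l<2\varepsilon$, and put $R=R(w,\varepsilon_l)\le2R(w,\varepsilon)$. By (3) and (8),

$$R\ge\min\{\varepsilon_l/2,\ \Delta_{l0}\}.$$

If $K_l>n\varepsilon_l$, then $R\ge\varepsilon_l/2$, and the claim again follows from $e(w)\le\varepsilon$. Otherwise $R\ge\Delta_{l0}/2$, so the least $j\ge0$ with $R<\Delta_{lj}$ has $\Delta_{lj}\le2R$. Apply (11) with this $j$. Its last term is absorbed by the square root term. □

The choice $\varepsilon=1$ gives a bound whose slack can be computed without labels.

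**Theorem 2** *(Semi-Supervised Margin Bound) For all $D$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every $w\in X$ satisfies*

$$e(w)\le\hat e(w)+C\,\Gamma_n(\nu_w)+C\sqrt{\frac{\ln(2/\delta)}n}.$$

*The same holds with $\nu_w$ replaced by the empirical law $\hat\nu_w$ of $|w\cdot x|$ on $m\ge n$ inputs drawn IID from the marginal of $D$. These inputs may be, or may include, the training inputs.*

**Proof.** The first claim follows from Theorem 1 and (8), with failure probability $\delta/2$.

For the second, apply Lemma 2 to the $m$ inputs with $\psi=g_\eta$ and $\tau=\eta=2^{-j}$, for each $j\ge0$. No labels are needed, because $g_\eta$ is even. By (4), $g_\eta/8\le\bar\psi\le4g_\eta$. By Markov's inequality, with probability at least $1-\delta/2$ we have $\ln\Lambda_2\le\ln(2/\delta)+j+1$ for all $j$. Since $j+1\le\eta^{-2}$ and $m\ge n$,

$$\int g_\eta\,d\nu_w\le C\Big(\int g_\eta\,d\hat\nu_w+\frac1{\eta^2n}+\frac{\ln(2/\delta)}n\Big).$$

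Rounding $\eta\le1$ down to a power of two increases the objective in Definition 2 by a factor of at most four. For $\eta>1$ the objective is at least $1/2\ge\Gamma_n(\nu_w)/2$. Hence

$$\Gamma_n(\nu_w)\le C\,\Gamma_n(\hat\nu_w)+C\ln(2/\delta)/n.$$

The last term is absorbed by the square root term unless $\ln(2/\delta)>n$, in which case the claim is trivial. □

## 5. Lower Bounds

We now show that these bounds are attained. As in Grønlund et al. (2020), the bad classifier errs on the cells of the input space that were sampled least often. Here this is done at all margin scales at once, and the norm of $w$ is divided among the scales according to $\nu$. We first record a standard occupancy estimate.

**Lemma 4** *Let $Y_1,\dots,Y_M$ count the occurrences of $M\ge2$ disjoint events, each of probability $q>0$, in $n$ independent trials. With $\lambda=nq$,*

$$\lambda-E\min_iY_i\ge c\min\{\lambda,\sqrt{\lambda\ln M}\}.$$

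**Proof.** The difference $V=Y_1-Y_2$ has $EV^2=2\lambda$ and $EV^4\le2\lambda+12\lambda^2$. By Hölder's inequality,

$$\lambda-E\min\{Y_1,Y_2\}=\tfrac12E|V|\ge\frac{(EV^2)^{3/2}}{2(EV^4)^{1/2}}\ge\frac\lambda{\sqrt{1+6\lambda}}.$$

This settles the case $\ln M<54$.

Let $\ln M\ge54$. There is a $t\ge\min\{\lambda,\sqrt{\lambda(\ln M)/18}\}$ with $\Pr(Y_1\le\lambda-t)\ge M^{-1/2}$. If $\lambda<\frac14\ln M$, take $t=\lambda$, since $(1-q)^n\ge\exp(-2\lambda)$. Otherwise take $t=\theta\lambda$ with $\theta^2\lambda=(\ln M)/18$. The reverse Chernoff bound (Klein & Young, 2015) applies to this choice. It states that

$$\Pr(Y_1\le(1-\theta)\lambda)\ge\exp(-9\theta^2\lambda)\qquad\text{when }q,\theta\le1/2\text{ and }\theta^2\lambda\ge3.$$

Let $A$ be the event that $Y_i>\lambda-t$ for all $i\ge2$. Multinomial counts are negatively associated, meaning that increasing functions of disjoint sets of counts have nonpositive covariance (Joag-Dev & Proschan, 1983). Hence $\Pr(A)\le(1-M^{-1/2})^{M-1}\le1/4$, and

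$$E[(Y_1-\lambda)_+I(A)]\le\tfrac14\min\{\lambda,\sqrt\lambda\}\le t/4.$$

The quantity $\lambda-\min_iY_i$ is at least $t$ outside $A$, and at least $-(Y_1-\lambda)_+$ on $A$. Its expectation is therefore at least $t/2$. □

**Theorem 3** *(Lower Bound for Every Profile) Let $\nu$ be any distribution on $(0,1/4]$, let $n\ge2$, and let $\varepsilon\in[1/n,1/2]$. There are a dimension $d$, a distribution $D$, and a finite set $W\subset X$ of classifiers, all with profile $(\nu,\varepsilon)$, such that an empirical risk minimizer $\hat w$ over $W$ satisfies*

$$e(\hat w)-\hat e(\hat w)\ge c\,\varepsilon\,\Gamma_{n\varepsilon/K_\varepsilon}(\nu),$$

*both in expectation and with probability at least $c$.*

**Proof.** Write $K=K_\varepsilon$ and $t=n\varepsilon/K$. By continuity there is an $\eta>0$ with

$$\Delta:=\int g_\eta\,d\nu=\frac1{\eta^2t}.$$

Then $\Gamma_t(\nu)\le2\Delta$.

*Scales.* Put $r_l=2^{-l}/4$, and let $L\ge0$ be minimal with $r_L\le\eta$. Level $l<L$ is the interval $(r_{l+1},r_l]$, and level $L$ is $(0,r_L]$. Let $m_l$ be the $\nu$-mass of level $l$, and let $\theta_l=\min\{1,\eta^2/r_l^2\}$. On level $l$ we have $\theta_l/2\le g_\eta\le4\theta_l$, so

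$$\Delta/4\le\sum_lm_l\theta_l\le2\Delta.$$

Discard the levels of mass zero. Give each remaining level its own $N_l=\lceil t\,m_l\theta_l^2/120\rceil$ *groups*. Since $\theta_lr_l^2\le\eta^2$,

$$\sum_lN_lr_l^2\le\frac{2t\eta^2\Delta}{120}+\sum_lr_l^2\le\frac1{60}+\frac1{12}=\frac1{10}.\tag{12}$$

*The distribution.* Let $M=\lfloor1/\varepsilon\rfloor\ge2$. Take orthonormal vectors $u_*$ and $u_{**}$, together with $u_j,u_{j0},\dots,u_{jM}$ for every group $j$. An example is generated as follows.

1. Draw $\rho\sim\nu$, and let $l$ be its level.
2. Draw a group $j$ uniformly from the groups of level $l$.
3. Independently draw a *cell* $k$. It equals each of $1,\dots,M$ with probability $\varepsilon$, and equals $0$ otherwise.
4. Independently draw a uniform label $y$, and set

$$x=y\left(\frac\rho{r_l}\cdot\frac{u_j+u_{jk}}{\sqrt2}+\sqrt{1-\frac{\rho^2}{r_l^2}}\;u_*\right).$$

This is a unit vector.

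*The classifiers.* Write $l(j)$ for the level of group $j$. For every choice of one cell $k(j)\in\{1,\dots,M\}$ in each group, $W$ contains

$$w=\sum_j\sqrt2\,r_{l(j)}\,\big(u_j-2u_{j\,k(j)}\big)+\omega\,u_{**}.$$

The sum has squared norm $10\sum_lN_lr_l^2\le1$ by (12), and $\omega\ge0$ is chosen so that $\|w\|=1$. An example has margin $-\rho$ if $k=k(j)$, and margin $\rho$ otherwise. So every $w\in W$ has profile $(\nu,\varepsilon)$.

*The expected gap.* The minimizer $\hat w$ chooses a least sampled cell among $1,\dots,M$ in every group. At level $l$, each such cell has expected count $\lambda_l=n\varepsilon m_l/N_l$, and $\sum_lN_l\lambda_l=n\varepsilon$. Put $G=n(e(\hat w)-\hat e(\hat w))$. Lemma 4 and $\ln M\ge cK$ give

$$EG\ge c\sum_l\min\Big\{n\varepsilon m_l,\ \sqrt{n\varepsilon m_lN_lK}\Big\}\ge c\,n\varepsilon\sum_lm_l\theta_l\ge c\,n\varepsilon\,\Gamma_t(\nu).$$

The middle step uses $N_lK\ge n\varepsilon m_l\theta_l^2/120$ and $\theta_l\le1$.

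*The probability.* Replace one training example by a fresh one. The minimum number of training errors increases by at most one. It can increase only if $\hat w$ errs on the fresh example, which has probability $\varepsilon$. The Efron–Stein inequality thus gives $\mathrm{Var}\,G\le n\varepsilon$. By (3) and $n\varepsilon\ge1$, we have $EG\ge c\sqrt{n\varepsilon}$. Cantelli's inequality now gives

$$\Pr(G\ge EG/2)\ge\frac{(EG)^2}{4\,\mathrm{Var}\,G+(EG)^2}\ge c.\qquad\square$$

The theorem concerns the actual gap. So on this problem any valid bound, with $\delta$ below an absolute constant, has slack of at least this order with constant probability. This remains true if the bound is given unlimited unlabeled data.

## 6. Comparison of the Bounds

**Corollary 1** *(The Worst-Case Gap) Let $\nu$ be a distribution on $(0,1/4]$ and let $n\ge2$. Then*

$$c\,\Gamma_n(\nu)\ \le\ \sup_{d,D}\ E\sup_{w:\ \nu_w=\nu}\big(e(w)-\hat e(w)\big)\ \le\ C\,\Gamma_n(\nu),$$

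*where $D$ ranges over distributions for which such a $w$ exists. If the inner supremum is restricted to profile $(\nu,\varepsilon)$, with $1/n\le\varepsilon\le1/2$, the same holds with $\varepsilon\,\Gamma_{n\varepsilon/K_\varepsilon}(\nu)$ in place of $\Gamma_n(\nu)$.*

**Proof.** The upper bounds follow from Lemma 3 with (8) and (9), since $K_\varepsilon\le1+\ln n\le n$. The lower bounds are Theorem 3. For the first claim take $\varepsilon=1/2$, and note that $\Gamma_t$ is nonincreasing in $t$. □

For a point mass at $\gamma\le1/4$, the second claim gives the order

$$\min\Big\{\varepsilon,\ \sqrt{\frac{\varepsilon K_\varepsilon}{\gamma^2n}}\Big\}.$$

This is the rate of Grønlund et al. (2020) and Larsen and Schalburg (2025), including its logarithm.

The rates differ once the margins are spread out. As $\eta\to0$, the integral $\int g_\eta\,d\nu^{(\alpha)}$ has order $\eta^\alpha$ for $\alpha<2$, order $\eta^2\ln(1/\eta)$ for $\alpha=2$, and order $\eta^2$ for $\alpha>2$. This gives Table 1.

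*Table 1. Order of the slack for profile $(\nu^{(\alpha)},\varepsilon)$, with $\alpha$, $\varepsilon$ and $\delta$ fixed.*

| Margins | Bounds (1) and (2), at best | Theorem 2, optimal in the worst case |
|---|---|---|
| uniform ($\alpha=1$) | $n^{-1/4}$ | $n^{-1/3}$ |
| $0<\alpha<2$ | $n^{-\alpha/(2\alpha+2)}$ | $n^{-\alpha/(\alpha+2)}$ |
| $\alpha=2$ | $n^{-1/3}$ | $\sqrt{(\ln n)/n}$ |
| $\alpha>2$ | $n^{-\alpha/(2\alpha+2)}$ | $n^{-1/2}$ |

For $\alpha>2$, the training set certifies the classifier at the rate of an independent test set of size $n$, in any dimension. Bounds (1) and (2) do not reach this rate for any finite $\alpha$.

The faster exponents have precedents in other settings. Bounds that multiply the margin error by a constant larger than one give fast rates when the training error vanishes (Koltchinskii & Panchenko, 2002). Wei and Ma (2020) bound the error by inverse moments of the margins, with logarithmic factors, for classifiers with no training errors. Exponents of the same form arise for large classes of sets under bracketing entropy assumptions (Dudley, 1982; Han, 2021). The present results apply at any training error, with coefficient one on that error, and match up to absolute constants for each $\nu$ on $(0,1/4]$.

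## 7. Discussion

The results show how far the semi-supervised margin bound can be improved:

1. Choosing the Gaussian perturbation differently is not enough. For power law margins and errors at a fixed rate independent of the distance, every choice loses a power of $n$.
2. Charging inputs by their inverse squared margins removes this loss. In the worst case over problems with a given $\nu$ on $(0,1/4]$, only a constant factor remains to be gained.
3. In that same worst case, extra unlabeled data gain at most a constant factor. The training inputs already suffice in Theorem 2.

There are three limitations. Our constants are large, and we do not claim better numbers on benchmark datasets. The lower bound does not prevent a method from doing better on particular problems by using more of the input distribution, or knowledge of the learning algorithm. Finally, we proved the dependence on a small error rate to be optimal only when errors are independent of the distance to the hyperplane. The optimal bound for an arbitrary distribution of signed margins is not determined here.
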